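# Learning Coherent Concepts without Knowing the Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coherency model of Roth and Zelenko, a target concept is observed only on inputs where it satisfies a Boolean constraint jointly with other concepts. This can make learning easier, but the learner is told neither the constraint nor the other concepts. We determine, for half-spaces, how much of the gain survives this ignorance.

Suppose that a learner who is told the constraint, and all the concepts up to a common rotation, needs $\Theta(d/\epsilon)$ examples. We give a single learner that is told nothing and needs $O((d^2+std)\log^2(s+t)/\epsilon)$ examples, where $s$ and $t$ are the DNF sizes of the constraint for the two values of the target. The bound involves no margin, and neither the dimension nor the number of concepts. It is optimal up to the logarithmic factor. Thus, for constraints of bounded size, the price of ignorance is exactly a square.

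The proof rests on a dimension-free Radon theorem. For the equality constraint we also give efficient learners, and we show that neither the Perceptron nor the maximum margin classifier has a guarantee of this kind.

## Introduction

The usual explanations for the success of a linear classifier are that the dimension is small or that the margin is large. Roth and Zelenko (2000) proposed another. A concept $f_1$ is seldom alone: other concepts $f_2,\dots,f_k$ are defined on the same inputs, and the inputs that actually occur satisfy a constraint $g(f_1(x),\dots,f_k(x))=1$. The constraint removes part of the input space, and what remains may be much easier to classify. For two half-spaces that must agree, they improved the Perceptron's mistake bound by a factor that depends on the angle between them.

An essential part of their proposal is that the learner benefits without being aware of the constraint. They left open both the treatment of general constraints and the design of algorithms that exploit them. These lead to one question. *How does a learner that knows nothing about the constraint compare with the best learner built for it?*

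We use a strong competitor. The *informed learner* knows $g$, the thresholds of all the half-spaces, and all inner products between their normals. It lacks only the orientation of the whole arrangement in space. It may use any hypothesis and unlimited computation. The *unaware learner* sees only examples labeled by $f_1$.

It is not clear that the two can be compared. There is a continuum of arrangements, in spaces of arbitrarily large dimension, and each could be easy for a different reason. We show that they are all governed by one obstruction: a system of mutually orthogonal mirrors, each of which exchanges a positive example with a negative one. Many mirrors defeat the informed learner. On the other hand, all arrangements with few mirrors can be learned together.

We first define the model and state the main theorem. We then prove the upper bound and the matching lower bounds. Finally we give efficient algorithms for the equality constraint and discuss data that is only approximately coherent.

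## Coherent Scenarios

Labels are $\pm1$, and $[m]=\{1,\dots,m\}$. All implied constants are absolute. A rotation means any orthogonal map.

**Definition 1 (Scenario)** A *scenario* is a pair $(P,N)$ of disjoint subsets of $\mathbb R^n$. It labels $P$ by $+1$ and $N$ by $-1$, and is undefined elsewhere. It is an *$(s,t)$-scenario* if $P$ is a union of $s$ convex sets and $N$ is a union of $t$ convex sets. These sets, which may be empty, are its *cells*. A distribution of labeled examples is *compatible* if it is concentrated on $P\times\{+1\}\cup N\times\{-1\}$.

Half-spaces $f_1,\dots,f_k$ and a constraint $g$ define a *coherent scenario*: $P$ and $N$ consist of the points that satisfy $g$ and have $f_1=+1$ and $f_1=-1$, respectively. This is the distributional coherency of Roth and Zelenko. If $g(+1,\cdot)$ and $g(-1,\cdot)$ have DNF formulas with $s$ and $t$ terms, it is an $(s,t)$-scenario. In particular, the constraint $f_1=\dots=f_k$ has $s=t=1$ for every $k$.

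When the hyperplanes pass through the origin and examples avoid them, this last constraint gives an *equality scenario*
$$(K,-K),\qquad K=\{x: w_i\cdot x>0\text{ for all }i\}.$$

A scenario is a partial concept in the sense of (Long 2001; Alon et al. 2021). A class of scenarios *shatters* a set if every $\pm1$ labeling of the set is given by a member of the class. Its VC-dimension is defined accordingly. We use the following known result.

**Lemma 1** A class of scenarios of VC-dimension $D$ has a learner whose error after $m$ examples from any compatible distribution is $O((D+\log\frac1\delta)/m)$, with probability $1-\delta$, for every $\delta\le 1/2$ (Aden-Ali et al. 2023). If $D\ge2$, $\epsilon\le1/8$ and $\delta\le1/100$, every learner needs $\Omega((D+\log\frac1\delta)/\epsilon)$ examples to reach error $\epsilon$ with that probability (Blumer et al. 1989; Ehrenfeucht et al. 1989).

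The lower bound uses only distributions on a shattered set, so it applies to partial concepts. We keep $\epsilon,\delta$ in this range throughout.

Inner products determine the normals up to a common rotation. The informed learner therefore faces the following class.

**Definition 2 (Informed Dimension)** The *informed dimension* $d(P,N)$ is the VC-dimension of $\{(UP,UN):U\in O(n)\}$.

For $d\ge2$, the informed learner needs $\Theta((d+\log\frac1\delta)/\epsilon)$ examples. This is also a lower bound, on the scenario itself, for every rotation-invariant algorithm. Put
$$B(s,t,\ell)=(\ell^2+st\ell)\log^2(s+t).$$

**Theorem 1 (Main Theorem)**

(a) There is a learner, whose only input is the sample, that pac learns every $(s,t)$-scenario of informed dimension $d$ from
$$O\left(\frac{B(s,t,d+1)+\log\frac1\delta}{\epsilon}\right)$$
examples, simultaneously for all $n,s,t,d$.

(b) For all $s,t\ge1$ and $d\ge33$ there is an $n$ such that every learner needs
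$$\Omega\left(\frac{d^2+std+\log\frac1\delta}{\epsilon}\right)$$
examples on some coherent $(s,t)$-scenario in $\mathbb R^n$ of informed dimension at most $d$.

(c) For large $d$, every learner needs $\Omega(d^2/(\epsilon\log d))$ examples on some equality scenario of informed dimension at most $d$.

Several earlier results are related. The optimal bound in terms of dimension, radius $R$ and margin $\gamma$ is $O((\min\{n,R^2/\gamma^2\}+\log\frac1\delta)/\epsilon)$, and the maximum margin classifier attains it (Bousquet et al. 2020; Hanneke & Kontorovich 2021). Example 2 shows that this classifier can need arbitrarily many examples while $d$ stays bounded. Dimension-free bounds in other normed spaces also assume a margin (Ashlagi et al. 2026; Ivanov, Jung, & Naszódi 2026).

Alon and Smorodinsky (2026) showed, in our terms, that the class of all $(s,t)$-scenarios in $\mathbb R^n$ has VC-dimension $O(nst\log(st+1))$. Theorem 1 replaces $n$ by the difficulty of the individual scenario. The term $d^2$ has no counterpart in their bound.

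Closest in spirit is work on competing with a learner that knows the marginal distribution. This is impossible in general (Darnstädt, Simon, & Szörényi 2013). Dughmi and Pour (2026) obtain a quadratic price, through the birthday paradox, when the competitor must certify its guarantee from unlabeled data. Our competitor knows the shapes of the two labeled classes and need not certify anything. Our square comes from the number of inner products among $d$ points.

## Learning without the Constraint

We begin with the obstruction.

**Definition 3 (Mirror Number)** Pairs $(p_1,q_1),\dots,(p_\ell,q_\ell)$ form a *mirror system* if the vectors $v_i=p_i-q_i$ and $c_i=p_i+q_i$ satisfy
$$v_i\cdot v_j=0\quad(i\ne j),\qquad v_i\cdot c_j=0\quad(\text{all }i,j).\tag{1}$$
The *mirror number* $\rho(P,N)$ is the largest size of a mirror system with all $p_i\in P$ and all $q_i\in N$.

**Lemma 2** $\rho(P,N)\le d(P,N)$.

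**Proof:** Each $v_i$ is nonzero, since $P\cap N=\emptyset$. By (1), the reflection in $v_i^\perp$ exchanges $p_i$ with $q_i$ and fixes the points of all other pairs. Products of these reflections send any chosen subset of $\{p_1,\dots,p_\ell\}$ into $N$ and leave the rest in $P$. So this set is shattered. $\Box$

Clearly $\rho\le n$. If the scenario lies in a ball of radius $R$ and is linearly separable with margin $\gamma$, Bessel's inequality applied to the $v_i$ gives $\rho\le R^2/\gamma^2$. The mirror number can be far below both bounds.

**Example 1** Let $K$ be a convex cone that does not contain the origin. Then $\rho(K,-K)$ is the largest number of mutually orthogonal vectors in $K$. Indeed, the $v_i$ of a mirror system lie in $K$, and conversely one may take $q_i=-p_i$.

Now let $n$ half-spaces in $\mathbb R^n$ be constrained to agree. Suppose that their unit normals have pairwise inner product $\alpha\in(-\frac1{n-1},1)$, and let $G$ be their Gram matrix. If $\alpha\le0$, then $G^{-1}$ is entrywise nonnegative, so any two points of $K$ have positive inner product and $\rho=1$. If $\alpha>0$, take the normals to be the rows of $G^{1/2}$. These have positive entries, so $K$ contains the standard basis and $\rho=n$. Near $\alpha=0$ the normalized margin is about $1/\sqrt n$ on both sides, so margin and dimension do not distinguish the two cases.

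The next theorem shows that mirror systems cannot be avoided. Like Radon's theorem, it partitions a point set and concludes something about the convex hulls of the parts. Here the number of points does not depend on $n$.

**Theorem 2** Let $X_1,\dots,X_\ell\subset\mathbb R^n$ have $2\ell+1$ points each. There are partitions $X_i=X_i^+\sqcup X_i^-$ and a mirror system with $p_i\in\operatorname{conv}X_i^+$ and $q_i\in\operatorname{conv}X_i^-$.

The proof uses the standard cohomological form of the Borsuk–Ulam theorem for products of spheres (Fadell & Husseini 1988). The same method was used to impose orthogonality by Simon (2017), and to find several Radon pairs by Frick et al. (2022).

**Proof:** The set
$$S_i=\Big\{\lambda\in\mathbb R^{X_i}:\sum_x\lambda_x=0,\ \sum_x|\lambda_x|=2\Big\}$$
is a centrally symmetric sphere of dimension $2\ell-1$. For $\lambda\in S_i$ put
$$v_i=\sum_x\lambda_xx,\qquad c_i=\sum_x|\lambda_x|x.$$
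Then $p_i=(c_i+v_i)/2$ is a convex combination of the points with $\lambda_x>0$, and $q_i=(c_i-v_i)/2$ is one of the points with $\lambda_x<0$. It suffices to find a point of $S_1\times\dots\times S_\ell$ at which (1) holds.

Negating the $i$th factor negates $v_i$ and changes none of the other vectors. Hence the left-hand sides in (1) form a continuous section of the bundle
$$\bigoplus_iL_i^{\oplus\ell}\ \oplus\ \bigoplus_{i<j}L_i\otimes L_j$$
over $(\mathbb{RP}^{2\ell-1})^\ell$, where $L_i$ is the tautological line bundle of the $i$th factor. The mod 2 cohomology ring of the base is $\mathbb F_2[u_1,\dots,u_\ell]/(u_1^{2\ell},\dots,u_\ell^{2\ell})$. The top Stiefel–Whitney class of the bundle is
$$\prod_iu_i^\ell\prod_{i<j}(u_i+u_j).$$
By the Vandermonde expansion, the monomial $\prod_iu_i^{\ell+i-1}$ has coefficient 1. Its exponents are less than $2\ell$, so the class is nonzero. A bundle with a nowhere vanishing section has top class zero (Milnor & Stasheff 1974, §4). Therefore our section vanishes somewhere. $\Box$

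Let $\mathcal C(s,t,\ell)$ be the class of *all* $(s,t)$-scenarios in $\mathbb R^n$ with mirror number less than $\ell$. Theorem 2 shows at once that $\mathcal C(1,1,\ell)$ cannot shatter $\ell(2\ell+1)$ points. With more cells there is a difficulty, because the assignment of points to cells may change with the labeling. We handle it with a counting argument of the type in (Alon et al. 1997; Mendelson & Vershynin 2003).

**Theorem 3** The VC-dimension of $\mathcal C(s,t,\ell)$ is $O(B(s,t,\ell))$.

**Proof:** Let $X$ be a shattered set of size $m$, and put $r=s+t$. Use $s$ positive colors and $t$ negative colors to name cells. For each labeling $\sigma$ of $X$, fix a scenario in the class that gives it. Let $\chi_\sigma(x)$ be the color of a cell of this scenario that contains $x$.

A *cube* consists of a set $I\subseteq X$ together with a positive color $a_x$ and a negative color $b_x$ for each $x\in I$. A family of colorings *contains* the cube if every element of $\prod_{x\in I}\{a_x,b_x\}$ is the restriction of one of its members. Every nonempty family contains the empty cube.

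*Step 1: every cube contained in $\{\chi_\sigma\}$ has $|I|<M$, where $M=(2\ell+1)(st+\ell)$.*

Suppose $|I|\ge M$. Group the points of $I$ by the pair $(a_x,b_x)$, and cut each group into blocks of size $2\ell+1$. At most $2\ell st$ points are left over, so there are at least $\ell$ blocks $X_1,\dots,X_\ell$. Apply Theorem 2 to them.

Some $\chi_\sigma$ takes the value $a_x$ on every $X_i^+$ and the value $b_x$ on every $X_i^-$. In its scenario, each $X_i^+$ lies in a single positive cell and each $X_i^-$ in a single negative cell. Cells are convex, so $p_i\in P$ and $q_i\in N$. This contradicts $\rho<\ell$.

*Step 2: $\{\chi_\sigma\}$ contains many cubes.*

A Hamming ball of radius $m/4$ holds at most an $e^{-m/8}$ fraction of all labelings. So we can greedily choose at least $e^{m/8}$ labelings at pairwise distance more than $m/4$. Let $F$ be any set of at least two of their colorings.

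Two independent uniform members of $F$ differ in sign on more than $m/8$ points in expectation. Hence at some $x$ each sign has frequency more than $1/16$. There are then a positive color $a$ and a negative color $b$ such that the subfamilies $F_a,F_b$ taking these values at $x$ both have size at least $|F|/(16r)$.

No cube contained in $F_a$ or in $F_b$ involves $x$. A cube contained in both extends, using $(a,b)$ at $x$, to a further cube contained in $F$. Thus the number of cubes in $F$ is at least the sum of the numbers in $F_a$ and $F_b$. By induction, $|F|\ge(16r)^j$ implies that $F$ contains at least $2^j$ cubes.

If $m\ge M$, the two steps give
$$2^{\lfloor m/(8\ln(16r))\rfloor}\le\sum_{i\le M}\binom mi(st)^i\le\Big(\frac{emr^2}{M}\Big)^M.$$
So $u=m/M$ satisfies $u=O(\log r\cdot\log(ur))$, which gives $u=O(\log^2r)$. $\Box$

The class $\mathcal C(s,t,\rho+1)$ contains all rotations of an $(s,t)$-scenario with mirror number $\rho$. Together with Lemma 2, this shows that mirrors are the only obstruction to learning.

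**Corollary 1** Every $(s,t)$-scenario satisfies $\rho\le d\le O(B(s,t,\rho+1))$.

**Proof of Theorem 1(a):** Split the sample into two halves of size $m$. For each triple $j=(s,t,\ell)$ of positive integers, run the learner of Lemma 1 for $\mathcal C(s,t,\ell)$ on the first half. Call the result $h_j$; it is arbitrary if no member of the class fits that half. Let $M_j$ count its errors on the second half. Output an $h_j$ that minimizes $M_j+\ln(st\ell)$. A minimizer exists because the penalty tends to infinity.

Apply the multiplicative Chernoff bounds to each $h_j$ with failure probability $\delta/(10(st\ell)^2)$. With probability at least $1-\delta/2$, for all $j$, each of $M_j$ and $m\cdot\operatorname{error}(h_j)$ is at most twice the other plus $O(\log(st\ell/\delta))$. The output then has error
$$O\big(\operatorname{error}(h_j)+\log(st\ell/\delta)/m\big)$$
for every $j$. Take the true $s,t$ and $\ell=\rho+1\le d+1$. The scenario belongs to this class, so Lemma 1 and Theorem 3 complete the proof. $\Box$

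This learner needs only to decide which labelings of finite sets occur in $\mathcal C(s,t,\ell)$. Cells may be shrunk to convex hulls of sample points, so this is a decidable semialgebraic condition. We do not claim that the learner is efficient. Adding the maximum margin classifier to its candidates gives it the usual dimension and margin bounds as well.

## The Value of Knowing the Constraint

We now prove the lower bounds. In each construction, $x_1,\dots,x_m\in\mathbb R^m$ have a positive definite Gram matrix $G$ that depends on a small $\eta>0$. For every $\sigma\in\{\pm1\}^m$ we build a scenario that labels $x_j$ by $\sigma_j$. These scenarios together shatter $m$ points, so no single learner does well on all of them. The work is to show that each one has small informed dimension.

Each proof is by contradiction. If a claimed bound fails for arbitrarily small $\eta$, then it fails for one fixed $\sigma$ along a sequence $\eta\to0$. Let $y_1,y_2,\dots$, which depend on $\eta$, be the shattered points. For every labeling $\tau$, some rotation carries each $y_i$ into a cell of sign $\tau_i$.

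When the cells are convex hulls of some of the $x_j$, this gives probability vectors $\lambda_i^\tau\in\mathbb R^m$. Each is supported on the vertices of one cell of sign $\tau_i$, and
$$y_i\cdot y_j=(\lambda_i^\tau)^TG\lambda_j^\tau\quad\text{for all }i,j,\tau.\tag{2}$$
We pass to a subsequence on which all these vectors converge, and denote limits by bars.

We also use a standard dimension count (Bochnak, Coste, & Roy 1998). Consider a semialgebraic family of affine subspaces of the space of symmetric matrices. If each has codimension at least $e$, and the parameter set has dimension less than $e$, then their union has measure zero.

**Lemma 3** For every $m$ there are linearly independent $x_1,\dots,x_m$ such that, for every $\sigma$, the scenario
$$P=\operatorname{conv}\{x_j:\sigma_j=+1\},\qquad N=\operatorname{conv}\{x_j:\sigma_j=-1\}$$
has $d\le9\sqrt m$.

**Proof:** Take $G=I+\eta W$, with $W$ symmetric and chosen outside a null set specified below. Put $h=\lfloor\sqrt{2m}\rfloor+1$ and $r=2h$. Suppose that $2r$ points are shattered.

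If $\tau_i\ne\tau_j$, then $\lambda_i^\tau$ and $\lambda_j^\tau$ have disjoint supports, so
$$y_i\cdot y_j=\eta\,(\lambda_i^\tau)^TW\lambda_j^\tau.\tag{3}$$
Every pair is separated by some $\tau$, so $y_i\cdot y_j\to0$ for all $i\ne j$. By (2), for each $\tau$ the nonnegative vectors $\bar\lambda_i^\tau$ are orthogonal. They therefore have pairwise disjoint supports.

Let $\tau$ be $+1$ on the first $r$ indices and $-1$ on the last $r$. Let $A$ and $B$ have as columns the first and the last $r$ limit vectors for $\tau$. Define $A',B'$ in the same way for $-\tau$. All four matrices have rank $r$, and (3) gives
$$A^TWB=A'^TWB'.\tag{4}$$
By disjointness of supports, $(A,B,A',B')$ ranges over a semialgebraic set of dimension at most $2m$.

We claim that (4) imposes at least $h^2$ independent linear conditions on $W$. Taking its entrywise inner product with an $r\times r$ matrix $C$ gives
$$\langle ACB^T-B'C^TA'^T,\,W\rangle=0.$$
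The first matrix is supported on rows with $\sigma=+1$ and columns with $\sigma=-1$, where the entries of a symmetric matrix are unconstrained. Choose $h$-dimensional subspaces $V',V$ of $\mathbb R^{2h}$ with $AV\cap B'V'=\{0\}$. This is possible because $A$ is injective.

Let $C\ne0$ have its columns in $V$ and its rows in $V'$. Then $ACB^T$ is nonzero with columns in $AV$, while $B'C^TA'^T$ has columns in $B'V'$. Their difference is nonzero. Such matrices $C$ span a space of dimension $h^2$, which proves the claim.

Since $h^2>2m$, almost every $W$ satisfies no system (4), for any $\sigma$. For such $W$ and small $\eta$, we get $d\le4h-1\le9\sqrt m$. $\Box$

The next construction gives the term $std$. Covering a grid by positive rows and negative columns follows the lower bounds for Radon numbers of unions of convex sets due to Chen et al.; see (Alon & Smorodinsky 2026, Remark 1.7) and (Ge, Shu, & Xu 2026). What is needed in addition is the bound on the informed dimension.

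**Lemma 4** For all $s,t,h\ge1$ there are $m=sth$ linearly independent points such that every labeling of them is given by an $(s,t)$-scenario with $d\le4h+29$. Its cells are convex hulls of subsets of the points.

**Proof:** Index the points by $(a,b,l)\in[s]\times[t]\times[h]$. Choose distinct unit vectors $\alpha_1,\dots,\alpha_s\in\mathbb R^2$ and distinct unit vectors $\beta_1,\dots,\beta_t\in\mathbb R^2$. Let $\Phi$ be the $4\times m$ matrix whose column $(a,b,l)$ is $(\alpha_a,\beta_b)$. Take
$$G=\Phi^T\Phi+\eta W,$$
with $W$ positive definite and outside a null set specified below. The $a$th positive cell is the hull of the positive points with first index $a$. The $b$th negative cell is the hull of the negative points with second index $b$.

Suppose that $4h+30$ points are shattered. By (2), the Gram matrix of the vectors $\Phi\bar\lambda_i^\tau\in\mathbb R^4$ does not depend on $\tau$. Call $i$ *pinned* if $|\Phi\bar\lambda_i^\tau|^2=2$. By strict convexity of the disc, if $i$ is pinned then each $\bar\lambda_i^\tau$ is supported on the $h$ indices of a single pair $(a,b)$.

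Suppose $i$ is not pinned, and write $\Phi\bar\lambda_i^\tau=(u,u')$. Then $|u|=1>|u'|$ if $\tau_i=+1$, and $|u'|=1>|u|$ otherwise. So $|u|^2-|u'|^2$ has sign $\tau_i$. The configurations for different $\tau$ differ by rotations of $\mathbb R^4$. Hence the unpinned vectors of one configuration are shattered by quadratic forms on $\mathbb R^4$. These form a space of dimension 10, so at most 10 indices are unpinned.

Keep $4h+20$ pinned indices, and let $A^\tau$ have the corresponding $\lambda_i^\tau$ as columns. Write $A$ and $A'$ for the matrices of the all-plus and all-minus labelings.

We show that $\bar A$ has rank at least $r=4h+16$. Let $c\in\ker\Phi A$, and choose $\tau$ with $\tau_ic_i=|c_i|$. By (2),
$$\eta\,(Ac)^TW(Ac)=\Big|\sum_ic_iy_i\Big|^2\ge\eta\,(A^\tau c)^TW(A^\tau c).$$
Also $\sigma\cdot A^\tau c=\sum_i|c_i|$, so $|A^\tau c|\ge|c|/\sqrt m$. Therefore $|Ac|\ge\gamma|c|$, with $\gamma>0$ independent of $\eta$. This holds on a subspace of dimension at least $r$. So the $r$th singular value of $A$, and hence of $\bar A$, is at least $\gamma$.

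Keep only $r$ indices whose columns in $\bar A$ are independent. By (2),
$$\eta\,(A^TWA-A'^TWA')=(\Phi A')^T\Phi A'-(\Phi A)^T\Phi A,$$
and the right side has rank at most 8. Dividing by $\eta$ and passing to the limit gives
$$\bar A^TW\bar A-\bar A'^TW\bar A'=L,\qquad\operatorname{rank}L\le8.\tag{5}$$

The matrices $\bar A$ and $\bar A'$ are supported on disjoint sets of rows, and $\bar A$ is injective. So, for fixed $(\bar A,\bar A',L)$, equation (5) imposes $r(r+1)/2$ independent affine conditions on $W$. The triple ranges over a semialgebraic set of dimension at most $2rh+8r=r^2/2$. Hence almost every $W$ satisfies no such equation. $\Box$

For cones, a positive example can be mixed with the negation of a negative one, and the equations (4) weaken to inequalities. We replace the dimension count by a probabilistic argument.

**Lemma 5** For large $m$ there are linearly independent $x_1,\dots,x_m$ such that, for every $\sigma$, the cone $K$ of nonzero nonnegative combinations of the $\sigma_jx_j$ has $d(K,-K)=O(\sqrt{m\log m})$.

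**Proof:** Take $G=I+\eta W$, and suppose that $y_1,\dots,y_{2r}$ are shattered. We may take them to be unit vectors. For each $\tau$, some rotation carries every $\tau_iy_i$ into $K$. So there are bounded vectors $a_i^\tau$ in the closed orthant with signs $\sigma$ such that
$$\tau_i\tau_j\,y_i\cdot y_j=a_i^\tau\cdot a_j^\tau+\eta\,(a_i^\tau)^TWa_j^\tau,\qquad a_i^\tau\cdot a_j^\tau\ge0.$$
For $i\ne j$ the product $\tau_i\tau_j$ takes both signs, so $y_i\cdot y_j\to0$. Along a subsequence, the vectors for each $\tau$ therefore converge to an orthonormal frame.

Add the equations for the all-plus labeling and for the labeling that is negative exactly on the last $r$ indices. The two limit frames $(a_i)$ and $(a_i')$ satisfy
$$X_{ij}:=a_i^TWa_j+a_i'^TWa_j'\le0\qquad\text{for all }i\le r<j.\tag{6}$$
Let $\Theta$ be the set of pairs of orthonormal $2r$-frames that lie in a common closed orthant. Within each such frame the supports are disjoint. We find $W$ for which (6) fails throughout $\Theta$. We may assume $2r\le m$, since otherwise $\Theta$ is empty.

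Let $W$ be symmetric, with zero diagonal and independent standard Gaussian entries above it. Fix a member of $\Theta$. If $a,b$ have disjoint supports, the covariance of $a^TWb$ and $a'^TWb'$ is
$$(a\cdot a')(b\cdot b')+(a\cdot b')(b\cdot a').$$
Thus the $r^2$ terms in (6) that come from one frame are independent standard Gaussians, and the two terms of each $X_{ij}$ are nonnegatively correlated.

It follows that $F=\sum_{i\le r<j}\max(X_{ij},0)$ has mean at least $r^2/\sqrt\pi>r^2/2$. It also follows that $F$ is a $2r$-Lipschitz function of the independent entries of $W$. Gaussian concentration gives
$$\Pr[F\le r^2/4]\le e^{-r^2/128}.$$

There are at most $(2r+1)^{2m}$ patterns of supports, and each leaves at most $2m$ nonzero coordinates. So $\Theta$ has a subset of size $m^{O(m)}$ that approximates every member to within $m^{-4}$ in each coordinate. Take $r=\lceil C\sqrt{m\log m}\rceil$ with $C$ large. With positive probability, all entries of $W$ are at most $m$ in absolute value and every member of this subset has some $X_{ij}>1/4$. The approximation changes each $X_{ij}$ by $O(m^{-3/2})$. So (6) fails on all of $\Theta$. $\Box$

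**Proof of Theorem 1(b) and (c):** We first make the scenarios coherent. Let $P,N$ be disjoint compact sets with finite informed dimension $d$. Sufficiently small neighborhoods of them have the same informed dimension. Otherwise there would be shattered $(d+1)$-tuples for arbitrarily small neighborhoods. A convergent subsequence of these tuples and their $2^{d+1}$ rotations would give such a tuple for $(P,N)$.

In Lemmas 3 and 4, linear independence gives a half-space $f_1$ that strictly separates $P$ from $N$. Enclose each cell in the interior of a slightly larger polytope, within these neighborhoods and on the correct side of $f_1$. Let $f_2,\dots,f_k$ be the facet half-spaces. Let $g$ say that $x$ lies in one of the polytopes of sign $f_1(x)$. This constraint has DNF sizes at most $s$ and $t$, and the informed dimension is unchanged.

In Lemma 5, apply the same compactness argument to the unit vectors of $K$ and $-K$. Enclosing $K$ in a slightly larger open polyhedral cone gives an equality scenario.

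Now apply the lower bound of Lemma 1 to the $2^m$ scenarios. For (b), use Lemma 3 with $m=\lfloor d^2/81\rfloor$ or Lemma 4 with $m=st\lfloor(d-29)/4\rfloor$, whichever is larger. For (c), use Lemma 5 with $m=\Omega(d^2/\log d)$. $\Box$

## Learning Linear Separators

We turn to algorithms for the equality constraint, with any number of concepts. In this section $K$ is any convex cone that does not contain the origin. By Example 1, $\rho$ is the largest number of mutually orthogonal vectors in $K$. A sample gives a finite set $Z=\{yx\}\subset K$ of *signed examples*, and we seek $w$ with $w\cdot z>0$ on future signed examples.

The standard algorithms can miss the gain from coherency entirely.

**Example 2** Let $M\ge7$, and let $e_*,e_0,\dots,e_M$ be orthonormal. Let $K$ be generated by
$$z_0=e_0,\qquad z_j=e_j-e_0+e_*/M\quad(j\in[M]).$$
Write a vector of $K$ as $\alpha e_0+u$ with $u\perp e_0$. Any two nonzero parts $u$ have positive inner product. Suppose that three vectors of $K$ were mutually orthogonal. If one had $u=0$, the other two would have $\alpha=0$ and hence positive inner product. Otherwise the three numbers $\alpha$ would have pairwise negative products, which is impossible. So $\rho\le2$, and $d=O(1)$ by Corollary 1. As above, $K$ can be enlarged to an equality scenario with the same $d$.

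Give $z_0$ probability $1/2$ and spread the rest uniformly. Consider a sample of size at most $M/2$ that contains $z_0$. The vector $e_0+2\sum_{j\ge 1\text{ seen}}e_j$ has inner product 1 with every signed example, and squared norm at most $1+2M$.

Both the maximum margin separator through the origin and the Perceptron, run until consistent, output a vector $w=\sum_j\alpha_jz_j$ over the seen examples, with
$$\alpha_j\ge0,\qquad w\cdot e_0\ge1,\qquad\sum_j\alpha_j\le3(1+2M).$$
For the former this follows from $\sum_j\alpha_j=|w|^2$. For the latter it follows from Novikoff's (1963) bound and the integrality of $w\cdot e_0$. Every unseen $z_j$ then has
$$w\cdot z_j\le-1+3(1+2M)/M^2<0.$$
So both algorithms have error at least $1/4$, and $M$ is arbitrary.

The remedy is to maximize the margin inside a subspace that grows only when it must.

**Algorithm A.** Start with $V=\{0\}$.

1. While $\operatorname{conv}Z$ meets $V^\perp$, find a minimal $T\subseteq Z$ whose hull meets $V^\perp$. Replace $V$ by its span with the point of intersection.
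2. Output the shortest $w\in V$ with $w\cdot z\ge1$ for all $z\in Z$.

To find $T$, scan $Z$ in lexicographic order and discard each point whose removal leaves the hull meeting $V^\perp$. Each test is a linear program.

We use the following result of Bousquet et al. (2020), in the form stated by Hanneke and Kontorovich (2021). Suppose that a consistent learner can select at most $\kappa$ examples so that deleting any of the others never changes its output. Then, for $m>2\kappa$, its error is at most $\frac{2}{m-2\kappa}(\kappa\ln4+\ln\frac1\delta)$ with probability $1-\delta$.

**Theorem 4** On $m$ examples, Algorithm A solves $O(\rho m)$ linear programs and one convex quadratic program. With probability $1-\delta$ it outputs a half-space of error $O((\rho^2+\log\frac1\delta)/m)$.

**Proof:** The vectors added to $V$ lie in $K$ and are mutually orthogonal, so there are at most $\rho$ rounds. In round $j$ we have $\dim V=j-1$. Carathéodory's theorem, applied to the projections on $V$, gives $|T_j|\le j$.

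The point of intersection is unique. Indeed, by minimality every feasible vector of convex weights on $T_j$ is strictly positive, and the line through two such vectors would contain a feasible one with a zero weight.

When the loop ends, the hull of the projections of $Z$ on $V$ misses the origin, so step 2 is feasible. Its solution is a nonnegative combination of at most $\dim V$ projected examples whose constraints are tight. The set $T_0$ of these examples alone gives the same solution in $V$.

Select the union of $T_0$ and all the $T_j$. It has at most $\rho(\rho+3)/2$ points. Let $Z'\subseteq Z$ contain it, and compare the scans of $Z'$ and $Z$ in round $j$, assuming that $V$ is the same.

A point outside $T_j$ is discarded again, since $T_j$ remains. A point of $T_j$ is kept again, since its removal destroyed feasibility even for a larger set. So each round returns the same $T_j$. The loop ends at the same time, and $T_0$ forces the same output. The cited bound applies. $\Box$

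Since $\rho\le d$, Algorithm A needs $O((d^2+\log\frac1\delta)/\epsilon)$ examples. By Theorem 1(c), this is optimal up to a factor $\log d$.

The numbers in Algorithm A may grow in length from round to round. A variant avoids this, at the cost of one more factor of $\rho$ and a logarithm.

**Theorem 5** For rational examples there is a learner that runs in time polynomial in the bit length $L$ of the sample. With probability $1-\delta$ it outputs a half-space of error $O((\rho^3\log m+\log\frac1\delta)/m)$.

**Proof:** We use a classical observation. If $b_1,b_2,\ldots\in K$ have pairwise nonpositive inner products, then by induction Gram–Schmidt adds to each $b_j$ a nonnegative combination of its predecessors. The resulting orthogonal vectors lie in $K$, so there are at most $\rho$ of them.

Start with $Y=Z$, and run phases until $Y$ is empty. A phase starts with any $b_1\in Y$ and $T=\{b_1\}$. Given $b_1,\dots,b_j\in\operatorname{conv}T$, compute
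$$\mu=\max_{w\in\operatorname{conv}T}\ \min_{z\in Y}\ w\cdot z.$$
If $\mu\ge0$, record a maximizer $w$, replace $Y$ by $Y\cap w^\perp$, and end the phase.

Otherwise $\mu\le-2^{-\operatorname{poly}(L)}$, because $\mu$ is the value of a linear program whose coefficients are inner products of examples. By the minimax theorem, some $b\in\operatorname{conv}Y$ has $b\cdot b_i\le\mu$ for all $i\le j$. A basic solution uses at most $j+1$ examples. Round its weights to $\operatorname{poly}(L)$ bits so that all these inner products stay negative. The precision needed does not depend on the round. Call the result $b_{j+1}$, add its support to $T$, and repeat.

By the observation, each phase ends with $j\le\rho$ and $|T|\le\rho(\rho+1)/2$. The recorded vectors $w_1,w_2,\dots$ lie in $K$ and are mutually orthogonal, so there are at most $\rho$ phases. As $\rho\le n$, the time is polynomial.

Let $T^*$ be the union of the sets $T$, so that $|T^*|=O(\rho^3)$. For each $z\in Z$, the sequence $w_1\cdot z,w_2\cdot z,\dots$ has a nonzero term, and the first such term is positive. Hence $w_1+\xi w_2+\xi^2w_3+\cdots$ is positive on $Z$ for small $\xi>0$.

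Output the shortest $w\in\operatorname{span}T^*$ with $w\cdot z\ge1$ on $Z$. This takes polynomial time (Kozlov, Tarasov, & Khachiyan 1979). The output is determined by $T^*$ and at most $|T^*|$ support vectors. A consistent hypothesis described by $\kappa$ examples and $O(\kappa)$ bits has error $O((\kappa\log m+\log\frac1\delta)/m)$ with probability $1-\delta$ (Littlestone & Warmuth 1986). This proves the theorem. $\Box$

## Robustness

Real data may violate a constraint occasionally, and Example 1 shows that a small enlargement of a scenario can raise its dimension sharply. It is therefore useful that the unaware learner competes also with scenarios that describe only most of the data.

For an arbitrary distribution of labeled examples, let $\nu(P,N)$ be the probability that an example lies outside $P\times\{+1\}\cup N\times\{-1\}$. This counts both incoherent inputs and wrong labels. Below, $\tilde O$ hides logarithmic factors.

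**Corollary 2** There is a learner, given only $\delta$ and the sample, with the following property. For every distribution and every $(s,t)$-scenario, with probability $1-\delta$ its error after $m$ examples is at most
$$\nu(P,N)+\tilde O\left(\sqrt{\frac{B(s,t,d(P,N)+1)+\log\frac1\delta}{m}}\right).$$

**Proof:** A partial class of VC-dimension $D$ has an agnostic learner whose error exceeds that of any member by $\tilde O(\sqrt{(D+\log\frac1\delta)/m})$, where undefined values count as errors (Alon et al. 2021). Use it for each $\mathcal C(s,t,\ell)$ in the proof of Theorem 1(a). On the second half, of size $m'$, minimize the error rate plus $\sqrt{\ln(st\ell)/m'}$. Hoeffding's inequality, the same union bound and Theorem 3 give the result. $\Box$

## Conclusions

The coherency model assumes that a learner can profit from constraints that it does not know. For half-spaces we have shown that this is true, and found its cost. If full knowledge of the constraint and the angles brings the sample size down to $d/\epsilon$, then an unaware learner can achieve $(d^2+std)/\epsilon$, up to a factor $\log^2(s+t)$, and in the worst case no better. Both quantities are controlled by the mirror number, which can be bounded when the dimension and margin bounds are arbitrarily large. For the equality constraint the gain can be collected in polynomial time, although the standard linear learners miss it.

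Several questions remain. We have not removed the factor $\log^2(s+t)$, or the factor $\log d$ for the equality constraint. Our learner for general constraints is not efficient. We also do not know whether an unaware learner can compete with the informed one, under the equality constraint, in the mistake bound model.

## References

Aden-Ali, I.; Cherapanamjeri, Y.; Shetty, A.; and Zhivotovskiy, N. 2023. Optimal PAC bounds without uniform convergence. In *Proc. FOCS*.

Alon, N.; Ben-David, S.; Cesa-Bianchi, N.; and Haussler, D. 1997. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44(4).

Alon, N.; Hanneke, S.; Holzman, R.; and Moran, S. 2021. A theory of PAC learnability of partial concept classes. In *Proc. FOCS*.

Alon, N., and Smorodinsky, S. 2026. Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex sets. In *Proc. SODA*. arXiv:2506.17777.

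Ashlagi, Y.; Livni, R.; Moran, S.; and Waknine, T. 2026. Margin in abstract spaces. arXiv:2603.07221.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM* 36(4).

Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Bousquet, O.; Hanneke, S.; Moran, S.; and Zhivotovskiy, N. 2020. Proper learning, Helly number, and an optimal SVM bound. In *Proc. COLT*.

Darnstädt, M.; Simon, H. U.; and Szörényi, B. 2013. Unlabeled data does provably help. In *Proc. STACS*.

Dughmi, S., and Pour, A. F. 2026. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346.

Ehrenfeucht, A.; Haussler, D.; Kearns, M.; and Valiant, L. 1989. A general lower bound on the number of examples needed for learning. *Information and Computation* 82(3).

Fadell, E., and Husseini, S. 1988. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems* 8.

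Frick, F.; Murray, S.; Simon, S.; and Stemmler, L. 2022. Transversal generalizations of hyperplane equipartitions. arXiv:2210.15423.

Ge, G.; Shu, Y.; and Xu, Z. 2026. Tverberg's theorem for unions of convex sets: Sharp bounds and colored extensions. arXiv:2607.12449.

Hanneke, S., and Kontorovich, A. 2021. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Proc. ALT*.

Ivanov, G.; Jung, A.; and Naszódi, M. 2026. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751.

Kozlov, M. K.; Tarasov, S. P.; and Khachiyan, L. G. 1979. Polynomial solvability of convex quadratic programming. *Doklady Akademii Nauk SSSR* 248.

Littlestone, N., and Warmuth, M. K. 1986. Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Long, P. M. 2001. On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses. In *Proc. COLT*.

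Mendelson, S., and Vershynin, R. 2003. Entropy and the combinatorial dimension. *Inventiones Mathematicae* 152.

Milnor, J., and Stasheff, J. 1974. *Characteristic Classes*. Princeton University Press.

Novikoff, A. 1963. On convergence proofs for perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, volume 12.

Roth, D., and Zelenko, D. 2000. Toward a theory of learning coherent concepts. In *Proc. AAAI*.

Simon, S. 2017. Hyperplane equipartitions plus constraints. arXiv:1708.00527.
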